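\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{result}{Main Results}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\mci}{\mathscr I}
\newcommand{\mcd}{\mathscr D}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[Approximation by networks in phase space]{A short proof of the
approximation theorem for convolutional neural networks in phase space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the approximation theorem of Uhlmann and Wang
for their phase space network for semilinear wave equations. Sobolev bounds
for the solution and for the network replace the microlocal analysis, and the
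resulting estimate holds for every choice of the parameters. For a prescribed
depth $M\geq 2$ and sources of size $\eps$, we obtain the error $O(\eps^M)$
with a frequency threshold, or alternatively a number of units, that depends
explicitly on $\eps$. We show that no single network and threshold give this
error for all small $\eps$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}
This note concerns a neural network attached to the semilinear wave equation
\begin{equation}\label{eqwave}
\begin{gathered}
Pu(t,x)+F(t,x,u(t,x))=f(t,x),\quad t<T,\ \ x\in\R^3,\\
u(t,x)=0,\quad t\leq 0,\ \ x\in\R^3,
\end{gathered}
\end{equation}
where $P=\p_t^2-c^2(x)\sum_{k=1}^3\p_{x_k}^2$. The speed $c>0$ and the
nonlinearity $F$ describe a medium. In the associated inverse problem one
places small sources $f$ in an open set $V$, records $u$ there, and tries to
find $c$ and $F$.

Kurylev-Lassas-Uhlmann \cite{KLU} showed that nonlinear interactions can be
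used to solve problems of this kind. Motivated by their work, Uhlmann-Wang
\cite{UW} designed a network which imitates the Picard iteration for
\eqref{eqwave} on the Fourier side. For other networks related to wave
equations, see de Hoop-Lassas-Wong \cite{DLW} and Mu\~noz-Valenzuela
\cite{MV}. Networks modeled on the Picard iteration for parabolic equations
are studied by Furuya-Taniguchi-Okuda \cite{FTO}. These later works treat
different architectures.

The network of \cite{UW} has depth $M$, parameters $\Theta$, and one unit for
each member of a partition of unity $\phi_1,\dots,\phi_K$ at scale $\delta$.
Its output $h_i^{(M)}(f;\Theta)$ is compared with the solution by means of
\begin{equation}\label{eqerr}
E_i(f;R)=\big\|\Psi_R(\zeta)\jb{\zeta}^{(s+1)/2}
\big(\widehat{\phi_iu}-h_i^{(M)}(f;\Theta)\big)\big\|_{L^2(\R^4)}.
\end{equation}
Here $s>1$, $\jb\zeta=(1+|\zeta|^2)^{1/2}$, and the cut-off
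$0\leq\Psi_R\leq1$ equals $0$ for $|\zeta|<R$ and $1$ for $|\zeta|>2R$. The
main theorem \cite[Theorem 10.1]{UW} says that for
$\|f\|_{H^s}\leq\eps<\eps_0$ there are $\Theta$, $M$ and $K$ such that
\begin{equation}\label{eqUW}
E_i(f;R)\leq C(1+\delta)\eps^M,\quad R>R_0,
\end{equation}
for all units lying in $V$, with $C,R_0,K$ depending on
$M,\delta,\eps_0,c,F$. (We refer throughout to the arXiv version of
\cite{UW}.) The only proof we know is the original one. It uses the
Melrose-Uhlmann parametrix \cite{MU}, estimates for operators with paired
Lagrangian kernels, stationary phase and Bony's paralinearization \cite{Bo}.
Our results can be summarized as follows.

\begin{result}
For every depth, every partition of unity and every parameter set,
\[
E_i(f;R)\leq C\eps\jb{R}^{-(s-1)/2}.
\]
This implies \cite[Theorem 10.1]{UW} as stated. It also gives \eqref{eqUW} at
any prescribed depth $M\geq2$, with $R_0=\eps^{-2(M-1)/(s-1)}$. One may
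instead keep $R_0=1$ and use $O(\eps^{1-M})$ units. For a fixed network of
depth $M\geq 2$, \eqref{eqUW} is false if both $C$ and $R_0$ are required to
be independent of $\eps$.
\end{result}

The proof rests on the inequality $(s+1)/2<s$. The solution and the output of
the network are each $O(\eps)$ in $H^s$, so each has a small high frequency
tail in the norm \eqref{eqerr}, and there is no need to compare them. Tail
bounds of this type are classical; for their use in operator learning see
Kovachki-Lanthaler-Mishra \cite{KLM}. The contraction argument and the
paraproduct estimate below are standard as well. No result of \cite{UW} is
used.

Section \ref{sec-sour} sets up the source problem and bounds the solution. The
network is recalled in Section \ref{sec-net} and bounded in Section
\ref{sec-lay}. The approximation theorem is proved in Section \ref{sec-app}.
Section \ref{sec-sharp} is not needed for that proof. It contains the lower
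bound, and a version of the theorem with the larger weight $\jb\zeta^{s+1}$.

\section{The source problem}\label{sec-sour}
We write $z=(t,x)\in\R^4$, with dual variable $\zeta=(\tau,\xi)$. Fix $s>1$,
$T>0$ and a bounded open set $V\subset(0,T)\times\R^3$. The functions $c$ and
$F$ are real and smooth, and
\begin{equation}\label{eqF}
F(z,0)=F_u(z,0)=0.
\end{equation}
Let $J^+$ denote the causal future for $-dt^2+c^{-2}dx^2$. As is implicit in
\cite{UW}, waves do not reach infinity in finite time, so that
$Z=J^+(\overline V)$ meets each half space $\{t\leq t_0\}$ in a compact set.
The data set $\mcd_{sour}$ consists of the pairs $(f,u|_V)$, where
$f\in H^s(\R^4)$ is real, small and compactly supported in $V$, and $u$ solves
\eqref{eqwave}.

We use two textbook facts.
\begin{itemize}
\item[(A)] $P$ has a causal inverse $Q$. It is continuous from
$H^s_{\rm comp}(\R^4)$ to $H^{s+1}_{\rm loc}(\R^4)$, $PQg=g$, and
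$\supp Qg\subset J^+(\supp g)$. See \cite[Section 23.2]{Ho}.
\item[(B)] For $r>2$, $H^r(\R^4)$ is a Banach algebra of bounded continuous
functions. If $G\in C^\infty(\R^k)$, then $v\mapsto G(v)-G(0)$ maps bounded
subsets of $H^r(\R^4;\R^k)$ to bounded subsets of $H^r(\R^4)$. See
\cite[Chapter 3]{Ta}.
\end{itemize}

\begin{prop}\label{propsol}
There are $\eps_0\in(0,1)$ and $C>0$ with the following property. If $f$ is
compactly supported in $V$ and $\|f\|_{H^s}\leq\eps<\eps_0$, then
\eqref{eqwave} has a unique solution $u\in H^{s+1}(\{t<T\})$, and $u$ is the
restriction of some $w\in H^{s+1}(\R^4)$ with $\|w\|_{H^{s+1}}\leq C\eps$.
\end{prop}

\begin{proof}
Choose a real $\psi\in C_0^\infty(\R^4)$ equal to $1$ on $Z\cap\{t\leq T\}$.
Let $W$ be the closed subspace of real functions in $H^{s+1}(\R^4)$ supported
in $Z\cap\supp\psi$. By \eqref{eqF} there are smooth $G_1,G_2$ with
\[
F(z,v)-F(z,w)=(v-w)\big(vG_1(z,v,w)+wG_2(z,v,w)\big).
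\]
On $\supp\psi$ the coordinates $z$ agree with functions in $C_0^\infty$. Hence
(B) gives, for $v,w$ in the unit ball of $W$,
\[
\|F(\cdot,v)-F(\cdot,w)\|_W\leq C(\|v\|_W+\|w\|_W)\|v-w\|_W.
\]
By (A), the map $\Phi(w)=\psi Q(f-F(\cdot,w))$ takes $W$ to $W$, and
$\|\Phi(0)\|_W\leq A\eps$ for a constant $A$. For small $\eps$, its Lipschitz
constant on the ball $\|w\|_W\leq2A\eps$ is $O(\eps)$, hence at most $1/2$. So
$\Phi$ has a fixed point $w$ in this ball. Since $Q(f-F(\cdot,w))$ is
supported in $Z$, it equals $w$ for $t<T$. Thus $w$ solves \eqref{eqwave}.

The difference $d$ of two solutions vanishes for $t\leq0$ and satisfies
$(P+q)d=0$ with $q$ locally bounded. The energy inequality on backward light
cones gives $d=0$.
\end{proof}

\section{The network in phase space}\label{sec-net}
We recall the construction in \cite[Sections 8 and 9]{UW}. Cover the bounded
region to be imaged by open sets $U_1,\dots,U_K$ of diameter less than
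$\delta$, and let $\phi_i\in C_0^\infty(U_i)$ be a partition of unity on that
region. Put $\mci=\{i:U_i\subset V\}$. A layer is a $K$-tuple $g=(g_i)$ of
functions of $\zeta$.

For $b>0$ let $p_b(\zeta)=\tau^2-b^2|\xi|^2$. The linear part of the network
is
\begin{equation}\label{eqL}
(Lg)_i(\zeta)=m_i(\zeta)g_i(\zeta)
+\sum_{j\neq i}c_{ij}|\zeta|^{-1}g_j(S_{ij}\zeta),
\qquad m_i=\frac{\gamma_i}{p_{c_{ii}}}.
\end{equation}
The cut-off $0\leq\gamma_i\leq1$ vanishes where $|p_{c_{ii}}|<\delta$, and
$m_i=0$ there.

The nonlinear part is built from the paraproduct $T^\chi$. On the Fourier side
this is
\[
B(v,w)(\zeta)=(2\pi)^{-4}\int\chi(\zeta-\eta,\eta)\,v(\zeta-\eta)\,w(\eta)\,d\eta,
\]
where $\chi$ is smooth and bounded, and $\chi(\eta',\eta)=0$ for
$|\eta'|>|\eta|/2$. Set $v^{[1]}=v$, $v^{[k+1]}=B(v,v^{[k]})$ and
\begin{equation}\label{eqN}
N(g)_i=\sum_{k=2}^{M+1}\alpha_{ik}\,g_i^{[k]}.
\end{equation}
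The layers are
\begin{equation}\label{eqnet}
h^{(0)}=\big(\widehat{\phi_if}\big)_{i=1}^K,\qquad h^{(1)}=Lh^{(0)},\qquad
h^{(n+1)}=h^{(1)}-LN(h^{(n)}),\quad n\geq1,
\end{equation}
and the output is $h^{(M)}(f;\Theta)$. The parameter set $\Theta$ consists of
the speeds $c_{ii}\in(0,\infty)$, the weights $c_{ij}\in\C$ and matrices
$S_{ij}\in GL(4,\R)$ for $i\neq j$, and the coefficients $\alpha_{ik}\in\C$.

We remark that \cite{UW} defines the nonlinear part by $M$ steps
$w\mapsto T^\chi(v;a_{ik}w+b_{ik})$ starting from $w=v$. Since
$\chi(\cdot,0)=0$, we have $T^\chi(v;b)=0$ for a constant $b$. So this is the
case of \eqref{eqN} with the single coefficient
$\alpha_{i,M+1}=a_{i1}\cdots a_{iM}$. The nested polynomials in \cite{UW}
suggest reading $T^\chi(v;b)$ as $bv$ instead, with $b_{iM}=0$ because of
\eqref{eqF}. The form \eqref{eqN} covers that reading too.

\section{Estimates of the layers}\label{sec-lay}
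For $r\geq s$ we use the norms
\[
\|g\|_r=\|\jb\zeta^rg\|_{L^2},\qquad
\|g\|_{X_r}=\|g\|_r+\|g\|_{L^1},\qquad
\|g\|_{Y_r}=\|g\|_r+\|g\|_{L^\infty}.
\]
The norm of a layer is the sum of the norms of its components. The constants
in this section depend on the network but not on $f$ or $\eps$. They are
uniform when $\Theta$ ranges over a compact set.

\begin{prop}\label{proplay}
For $r\geq s>1$ we have
\[
\|Lg\|_{X_r}\leq C\|g\|_{Y_r},\qquad
\|B(v,w)\|_{X_r}+\|B(v,w)\|_{Y_r}\leq C\|v\|_{X_r}\|w\|_{X_r}.
\]
\end{prop}

\begin{proof}
The function $|\zeta|^{-1}$ is square integrable on the unit ball of $\R^4$,
and $S_{ij}$ is invertible. Therefore
\begin{equation}\label{eqoff}
\big\||\zeta|^{-1}g_j(S_{ij}\zeta)\big\|_{r+1}\leq C\|g_j\|_{Y_r}.
\end{equation}
As $r+1>2$, the Cauchy-Schwarz inequality shows that this controls the $L^1$
norm as well.

For the diagonal term we have $\|m_ig_i\|_r\leq\delta^{-1}\|g_i\|_r$ and
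$\|m_ig_i\|_{L^1}\leq\|\jb\zeta^{-s}m_i\|_{L^2}\|g_i\|_s$. For fixed $\tau$,
use $p=\tau^2-c_{ii}^2|\xi|^2$ as the radial variable in $\xi$. Then
$4\pi|\xi|^2\,d|\xi|=2\pi c_{ii}^{-2}|\xi|\,|dp|$. Since
$|\xi|\jb\zeta^{-2s}\leq\jb\tau^{1-2s}$ and $s>1$,
\[
\|\jb\zeta^{-s}m_i\|_{L^2}^2\leq\frac{2\pi}{c_{ii}^2}
\int_\R\jb\tau^{1-2s}\,d\tau\int_{|p|\geq\delta}\frac{dp}{p^2}<\infty.
\]
This proves the estimate for $L$.

Where $\chi(\zeta-\eta,\eta)\neq0$ we have $\jb\zeta\leq2\jb\eta$. Thus
\[
|B(v,w)|\leq C\,|v|*|w|,\qquad
\jb\zeta^r|B(v,w)|\leq C\,|v|*\big(\jb\cdot^r|w|\big).
\]
The estimate for $B$ follows from Young's inequality in the forms
$L^1*L^1\subset L^1$, $L^2*L^2\subset L^\infty$ and $L^1*L^2\subset L^2$.
\end{proof}

\begin{cor}\label{corlay}
Let $0<\eps\leq1$.
\begin{enumerate}
\item If $r\geq s$ and $\|h^{(1)}\|_{X_r}\leq A\eps$, then
$\|h^{(n)}-h^{(1)}\|_{X_r}\leq C_A\eps^2$ for $1\leq n\leq M$.
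\item If $\|f\|_{H^s}\leq\eps$, then
$\|h^{(0)}\|_{Y_s}+\|h^{(1)}\|_{X_s}+\|h^{(M)}\|_s\leq C\eps$.
\end{enumerate}
\end{cor}

\begin{proof}
If $\|h^{(n)}\|_{X_r}=O(\eps)$, Proposition \ref{proplay} gives
$\|N(h^{(n)})\|_{Y_r}=O(\eps^2)$, and then
$\|h^{(n+1)}-h^{(1)}\|_{X_r}=O(\eps^2)$. So (1) follows by induction. For (2),
note that $\|\phi_if\|_{H^s}\leq C\eps$ and
$|\widehat{\phi_if}|\leq\|\phi_i\|_{L^2}\|f\|_{L^2}$. This bounds $h^{(0)}$.
Proposition \ref{proplay} then bounds $h^{(1)}$, and (1) bounds the remaining
layers.
\end{proof}

\section{The approximation theorem}\label{sec-app}
\begin{theorem}\label{thmmain}
In the setting of Section \ref{sec-sour}, suppose that
\begin{enumerate}
\item $c$ and $F$ are smooth and \eqref{eqF} holds;
\item $(f,u)\in\mcd_{sour}$ and $\|f\|_{H^s}\leq\eps<\eps_0$, with $s>1$ and
$\eps_0$ from Proposition \ref{propsol}.
\end{enumerate}
Take any network of Section \ref{sec-net}, with arbitrary $\delta>0$,
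$M\geq0$, $K$ and $\Theta$. There is a constant $C$, independent of $f$,
$\eps$ and $R$, such that
\begin{equation}\label{eqmain}
E_i(f;R)\leq C\eps\jb R^{-(s-1)/2},\qquad i\in\mci,\quad R>0.
\end{equation}
Moreover,
\[
E_i(f;R)\leq C\eps^M,\qquad i\in\mci,\quad R>R_0,
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $M\leq1$ and $R_0=1$.
\item[(b)] $M\geq2$ and $R_0=\eps^{-2(M-1)/(s-1)}$.
\item[(c)] $M\geq2$, $R_0=1$, and the network is replaced by a suitable one
with $K\lceil\eps^{1-M}\rceil$ units, which has the same $M$ and $\delta$ and
does not depend on $f$.
\end{itemize}
\end{theorem}

Some comments on the relation to \cite[Theorem 10.1]{UW} are in order. Fix a
partition of unity for each $\delta$, and choose $\Theta$ in terms of $c$ and
$F$, for instance as in \cite{UW} or as in \eqref{eqpar} below. Apart from $s$
and the fixed geometry, $C$ and $K$ then depend only on $M,\delta,c,F$. The
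statement in \cite{UW} asserts the existence of $M$, so (a) already proves it,
with the stated dependence of all constants.

Cases (b) and (c) give the estimate at every other depth, with one of $R_0$
and $K$ depending on $\eps$. By Proposition \ref{proplow} below, this
dependence cannot be removed for any fixed parameter set, including the one
chosen in \cite{UW}. The reason can be seen in the original argument. Its
bound for the first layer is $C\delta\eps$, see \cite[(10.1)]{UW}. The first
layer is a summand of all later ones, but this term is absent from the bound
given there for $h^{(2)}$. When it is retained, the right hand side becomes
$C(\delta\eps+\eps^M)$. That estimate is also contained in \eqref{eqmain},
which gives $E_i\leq\delta\eps$ above a threshold independent of $\eps$.

\begin{proof}[Proof of Theorem \ref{thmmain}]
On the support of $\Psi_R$ we have
$\jb\zeta^{(s+1)/2}\leq\jb R^{-(s-1)/2}\jb\zeta^s$. By Proposition
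\ref{propsol} and Corollary \ref{corlay}(2),
\[
E_i(f;R)\leq\jb R^{-(s-1)/2}
\big(\|\widehat{\phi_iu}\|_s+\|h_i^{(M)}(f;\Theta)\|_s\big)
\leq C\eps\jb R^{-(s-1)/2}.
\]
This is \eqref{eqmain}, and (a) and (b) follow at once.

For (c), put $n=\lceil\eps^{1-M}\rceil$. Replace each $(U_i,\phi_i)$ by $n$
copies of $(U_i,\phi_i/n)$, labeled $(i,l)$ with $1\leq l\leq n$. These again
form a partition of unity. Use the parameters $\Theta$ among units with the
same $l$, and zero weights between units with different $l$. The output at
$(i,l)$ is then $h_i^{(M)}(f/n;\Theta)$. So the error there is at most
\[
n^{-1}\|\widehat{\phi_iu}\|_s+\|h_i^{(M)}(f/n;\Theta)\|_s
\leq C\eps/n\leq C\eps^M.\qedhere
\]
\end{proof}

Since $\Theta$ is arbitrary, it can be chosen to encode the medium, as in the
reconstruction at the end of \cite{UW}. Pick $z_i=(t_i,x_i)\in U_i$ and set
\begin{equation}\label{eqpar}
c_{ii}=c(x_i),\qquad \alpha_{ik}=\frac{1}{k!}\p_u^kF(z_i,0).
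\end{equation}
For $z=(t,x)\in U_i$ and $|y|\leq1$, Taylor's formula gives
\[
|c(x)-c_{ii}|\leq C\delta,\qquad
\Big|F(z,y)-\sum_{k=2}^{M+1}\alpha_{ik}y^k\Big|\leq C(\delta y^2+|y|^{M+2}),
\]
with $C$ independent of $\delta\leq1$. On the other hand, Theorem
\ref{thmmain} applies equally to parameters unrelated to the medium. Its
conclusion alone therefore does not identify $c$ or $F$.

\section{Sharpness and a stronger norm}\label{sec-sharp}
\subsection{The dependence on the amplitude}
At a fixed frequency threshold, depth does not improve the order of the error,
whatever the medium.

\begin{prop}\label{proplow}
Fix the partition of unity, an index $i\in\mci$ with $\phi_i\not\equiv0$, a
depth $M\geq1$, a number $R>0$ and a compact set $\mathscr K$ of parameters.
There are $\kappa,\eps_1>0$ and sources $f_\eps\in C_0^\infty(V)$ with
$\|f_\eps\|_{H^s}\leq\eps$ such that
\[
E_i(f_\eps;R)\geq\kappa\eps\qquad
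\text{for all }\Theta\in\mathscr K,\ 0<\eps<\eps_1.
\]
\end{prop}

\begin{proof}
Choose a real $w\in C_0^\infty(V)$ with $\phi_iw\not\equiv0$ and
$\|Pw\|_{H^s}\leq1/2$. Put
\[
f_\eps=\eps Pw+F(\cdot,\eps w).
\]
The last term is $O(\eps^2)$ in $H^s$. So $\|f_\eps\|_{H^s}\leq\eps$ for small
$\eps$, and the corresponding solution is $u=\eps w$.

If the assertion fails, there are $\eps_n\to0$ and
$\Theta_n\to\Theta\in\mathscr K$ along which
$E_i(f_{\eps_n};R)/\eps_n\to0$. Let $c_{ij},S_{ij}$ be the entries of
$\Theta$. The cone $p_{c_{ii}}=0$ is unbounded, so there is an open ball
$\Omega\subset\{|\zeta|>2R\}$ on which $|p_{c_{ii}}|<\delta/2$. For large $n$,
the multiplier $m_i$ belonging to $\Theta_n$ vanishes on $\Omega$. By
Corollary \ref{corlay}, $h^{(M)}-h^{(1)}=O(\eps_n^2)$ in $L^2$. Dividing the
error by $\eps_n$ and passing to the limit in $L^2(\Omega)$, we obtain
\[
|\zeta|\,G(\zeta)=H(\zeta)\ \text{ on }\Omega,\qquad
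G=\widehat{\phi_iw},\quad
H(\zeta)=\sum_{j\neq i}c_{ij}\,\widehat{\phi_jPw}(S_{ij}\zeta).
\]
Both $G$ and $H$ are entire, being Fourier transforms of compactly supported
functions. Hence $(\tau^2+\xi\cdot\xi)G^2=H^2$ on $\C^4$. Fix
$\xi\in\R^3\setminus\{0\}$. Unless $G(\cdot,\xi)\equiv0$, the left side has a
zero of odd order at $\tau=\sqrt{-1}\,|\xi|$, which is impossible for a
square. Therefore $G=0$, contradicting $\phi_iw\not\equiv0$.
\end{proof}

Thus \eqref{eqUW} fails for $M\geq2$ if the partition of unity, $C$ and $R_0$
are independent of $\eps$, even when $\Theta$ is readjusted to each source
within a compact set. We make no claim about parameters that leave every
compact set as the source varies. Those of \cite{UW} do not depend on the
source.

\subsection{The norm of $H^{s+1}$}
In places, \cite{UW} treats \eqref{eqerr} as an $H^{s+1}$ norm, which would
correspond to the weight $\jb\zeta^{s+1}$. The multiplier $m_i$ does not decay
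along the light cone. However, it gains a derivative on average over the speed
$c_{ii}$. We use this to select the speeds after the source is given, as the
order of quantifiers in \cite[Theorem 10.1]{UW} permits.

\begin{prop}\label{propstrong}
Assume the hypotheses of Theorem \ref{thmmain}, with $M\geq1$. Fix all
parameters except the speeds, and fix compact intervals
$J_1,\dots,J_K\subset(0,\infty)$ of positive length. For each $f$ there are
$c_{jj}\in J_j$, $1\leq j\leq K$, such that
\[
\|\widehat{\phi_iu}\|_{s+1}+\|h_i^{(M)}(f;\Theta)\|_{s+1}\leq C\eps,
\qquad i\in\mci,
\]
with $C$ independent of $f$ and $\eps$.
\end{prop}

\begin{proof}
Let $\mu_b=|p_b|^{-1}$ where $|p_b|\geq\delta$, and $\mu_b=0$ elsewhere. For
$J_j=[b_0,b_1]$ we claim that
\[
\int_{J_j}\mu_b(\zeta)^2\,db\leq C\jb\zeta^{-2}.
\]
This is clear for $|\zeta|\leq1$, so let $|\zeta|>1$. If
$|\tau|\geq2b_1|\xi|$, then $p_b\geq3\tau^2/4\geq\jb\zeta^2/C$, which
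suffices. Otherwise $\jb\zeta\leq C|\xi|$, and the substitution $p=p_b(\zeta)$
bounds the integral by
$(2b_0|\xi|^2)^{-1}\int_{|p|\geq\delta}p^{-2}\,dp$. This proves the claim.

By Tonelli's theorem,
$\int_{J_j}\|\mu_bh_j^{(0)}\|_{s+1}^2\,db\leq C\|h_j^{(0)}\|_s^2$. Since
$|m_j|\leq\mu_{c_{jj}}$, some $c_{jj}\in J_j$ satisfies
$\|m_jh_j^{(0)}\|_{s+1}\leq C\eps$. With \eqref{eqoff} for $r=s$ and Corollary
\ref{corlay}(2), this gives $\|h^{(1)}\|_{X_{s+1}}\leq C\eps$. Now apply
Corollary \ref{corlay}(1) with $r=s+1$, and Proposition \ref{propsol}.
\end{proof}

In particular, taking $M=1$, the statement of \cite[Theorem 10.1]{UW} also
holds with the weight $\jb\zeta^{s+1}$. The bound in Theorem \ref{thmmain}(c)
holds with this weight and these speeds by the same proof, because
$h^{(1)}(f/n)=h^{(1)}(f)/n$. By dominated convergence, so does the bound in
(b), with a threshold $R_0$ that now depends on $f$ as well as on $\eps$. The
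choice $J_i=[c(x_i),c(x_i)+\delta]$ preserves the estimate
$|c(x)-c_{ii}|\leq C\delta$ on $U_i$.

\end{document}
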